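\documentclass[a4paper,11pt]{article}

\usepackage[left=3cm,top=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Zn}{\bar{\mathbf{Z}}^{(n)}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Fluid Limit of a Markovian Call Center Model with Redials and Reconnects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A customer of a call center may try again after abandoning (a redial) or after being served (a reconnect). Ding, Remerova, van der Mei and Zwart studied a Markovian model with both features, in which the arrival rate and the number of agents grow in proportion. They proved that if the scaled initial state converges in distribution to a constant, then the scaled process converges to the unique solution of three differential equations.
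We give a short proof of this theorem under the same assumptions. It consists of one inequality for the squared distance to the solution and one induction on the number of jumps. It needs no tightness, Poisson time changes, law of large numbers, martingale theory or truncation of the rates. Beyond calculus and the construction of a Markov chain, the only theorem we quote is that of Picard and Lindel\"of.
\end{abstract}

\section{Introduction}
Part of the traffic of a call center is generated by the center itself. Customers who give up waiting may redial, and customers who have spoken to an agent may reconnect. The call volume therefore depends on the staffing level. To estimate this volume, \citet{ding2013} add two orbits to the Erlang A model and approximate the resulting Markov chain by three differential equations. Their Theorem~1 justifies the approximation for large call centers. They prove it by showing that the scaled processes are relatively compact and then identifying every subsequential limit.

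More direct proofs follow from the theory of density dependent Markov chains, which goes back to \citet{kurtz1970}. \citet[Chapter~11]{ethier1986} represent the chain by time-changed Poisson processes, bound the noise by the functional law of large numbers, and apply Gronwall's lemma. \citet{mandelbaum1998} develop the Poisson approach for service networks with abandonments and retrials. \citet[Theorem~4.1]{darling2008} instead stop the chain and bound the noise by Doob's inequality before applying Gronwall's lemma. These are the simplest proofs we know that cover the call center model.

Several authors have looked for more elementary arguments. \citet{armbruster2016} uses differential equations for the first two moments. He assumes a bounded state space and a twice differentiable drift, and he controls the mean square error at each time rather than the largest error along a path. \citet{kara2023} control the whole path for population games, where the state space and the scaled rates are bounded. They combine a variance bound, a time grid, a Chernoff bound and a separate estimate of the bias. Neither result applies as stated to the call center model, whose rates are unbounded and whose drift is in general not differentiable.

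In this paper we prove the theorem of \citet{ding2013} directly from the holding times and jump probabilities of the chain. Let $\bz(\cdot)$ solve the differential equations and let $n$ be the scaling parameter. We show that the space-time generator $\A$ of the scaled chain satisfies
\[
\A g\le c\,g,\qquad\text{where}\quad g(t,\bx)=|\bx-\bz(t)|^2+\frac1n ,
\]
for $t\le T$ and for every state $\bx$, with $c$ independent of $n$. An induction on the number of jumps turns this into a bound on the probability that the chain leaves a tube around $\bz(\cdot)$ by time $T$. That bound gives the theorem.

The ideas behind the two steps are classical. Bounding an exit probability by a Lyapunov function is the method of \citet{kushner1967}; see \citet{steinhardt2011} for a later use over finite horizons. Our Lemma~\ref{lem:exit} is a bound of this type, usually derived from Ville's inequality for nonnegative supermartingales. We prove it by the standard induction which shows that hitting probabilities are minimal nonnegative solutions of the first-step equations (see \citet[Section~1.3]{norris1997}). Second moments are central to the two elementary proofs above, and \citet{averboukh2017} uses the squared distance between a Markov chain and a deterministic path in the study of Markov games. Our contribution is the combination, in which a single function handles the noise, its propagation and the unbounded rates.

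Section~\ref{sec:model} specifies the Markov chain. Section~\ref{sec:fluid} states the lemma and the theorem, and deduces the version with multiple intervals. Section~\ref{sec:comparison} compares the argument with earlier ones. The lemma and the theorem are proved in the appendices.

\section{Model description}\label{sec:model}
Fresh calls form a Poisson process of rate $\lambda$ and are offered to $s$ agents with an unlimited waiting room. Each busy agent completes a call at rate $\mu$, and each waiting customer abandons at rate $\theta$. After abandoning, a customer joins the redial orbit with probability $p$. After service, a customer joins the reconnect orbit with probability $q$. In the remaining cases the customer leaves. Each customer in the redial orbit calls again at rate $\delta_{RD}$, and each customer in the reconnect orbit at rate $\delta_{RC}$. (These two parameters are rates, as in the equations of \citet{ding2013}.) All durations are exponential. The arrivals, durations, routing decisions and initial state are independent.

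The state is $\mathbf{Z}=(Z_Q,Z_{RD},Z_{RC})$, where $Z_Q$ counts the customers waiting or in service and the other two coordinates count the customers in the orbits. It is a continuous-time Markov chain on $\mathbb{Z}_+^3$ with right-continuous paths. In state $\bx=(x_Q,x_{RD},x_{RC})$, event $k$ of Table~\ref{tab:rates} occurs at rate $r_k(\bx)$ and changes the state by $\bv_k$. Only finitely many fresh calls arrive in a bounded time interval, so during that interval the chain stays in a finite set of states. Hence it does not explode.

\begin{table}[ht]
\centering
\begin{tabular}{@{}clcl@{}}
\toprule
$k$ & Event & Jump $\bv_k$ & Rate $r_k(\bx)$\\
\midrule
1 & fresh call & $(1,0,0)$ & $\lambda$\\
2 & service, customer leaves & $(-1,0,0)$ & $(1-q)\mu\min\{s,x_Q\}$\\
3 & service, customer joins orbit & $(-1,0,1)$ & $q\mu\min\{s,x_Q\}$\\
4 & abandonment, customer leaves & $(-1,0,0)$ & $(1-p)\theta(x_Q-s)^+$\\
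5 & abandonment, customer joins orbit & $(-1,1,0)$ & $p\theta(x_Q-s)^+$\\
6 & redial & $(1,-1,0)$ & $\delta_{RD}\,x_{RD}$\\
7 & reconnect & $(1,0,-1)$ & $\delta_{RC}\,x_{RC}$\\
\bottomrule
\end{tabular}
\caption{Transitions of the call center model.}
\label{tab:rates}
\end{table}

\section{Fluid limit approximations}\label{sec:fluid}
Let $\mathbf{Z}^{(n)}$ be the chain with fresh arrival rate $n\lambda$ and $ns$ agents, the other parameters being unchanged, and put $\Zn:=\mathbf{Z}^{(n)}/n$. By Table~\ref{tab:rates}, $\Zn$ is a Markov chain on $S_n:=n^{-1}\mathbb{Z}_+^3$ in which event $k$ occurs at rate $nr_k(\bx)$ and moves the state from $\bx$ to $\bx+\bv_k/n$. We write $\p_{\bx}$ for its law when it starts from $\bx$, and $|\cdot|$ for the Euclidean norm.

\begin{definition}
A process $\bz(\cdot)$ is the fluid limit of the model if $\Zn(\cdot)$ converges to it in distribution in $D([0,\infty),\R^3)$ with the Skorokhod $J_1$ topology.
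\end{definition}

\subsection{Fluid limit for a single interval}
For a function $V(t,\bx)$ that is continuously differentiable in $t$, define
\begin{equation}\label{eq:generator}
\A V(t,\bx):=\partial_tV(t,\bx)+\sum_{k=1}^7 nr_k(\bx)\bigl(V(t,\bx+\bv_k/n)-V(t,\bx)\bigr),\qquad \bx\in S_n .
\end{equation}
A jump that would leave $S_n$ has rate zero and is omitted from all such sums.

\begin{lemma}\label{lem:exit}
Fix $n\ge1$ and $T>0$. Let $V:[0,T]\times S_n\to[0,\infty)$ be continuously differentiable in $t$, with $\A V\le0$. Then, for all $\bx\in S_n$,
\[
\p_{\bx}\Bigl(V\bigl(t,\Zn(t)\bigr)\ge1\text{ for some }t\in[0,T]\Bigr)\le V(0,\bx).
\]
\end{lemma}

The proof is in Appendix A.2. The next statement is Theorem~1 of \citet{ding2013}, together with the error bound from which we derive it.

\begin{theorem}\label{thm:main}
Suppose that $\Zn(0)$ converges in distribution to a deterministic vector $\bz(0)$. Then the system
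\begin{align}
z_Q(t)&=z_Q(0)+\int_0^t\Bigl[\lambda+\delta_{RD}z_{RD}(u)+\delta_{RC}z_{RC}(u)\nonumber\\
&\hspace{32mm}-\mu\min\{s,z_Q(u)\}-\theta(z_Q(u)-s)^+\Bigr]du,\label{eq:q}\\
z_{RD}(t)&=z_{RD}(0)+\int_0^t\Bigl[p\theta(z_Q(u)-s)^+-\delta_{RD}z_{RD}(u)\Bigr]du,\label{eq:rd}\\
z_{RC}(t)&=z_{RC}(0)+\int_0^t\Bigl[q\mu\min\{s,z_Q(u)\}-\delta_{RC}z_{RC}(u)\Bigr]du\label{eq:rc}
\end{align}
has a unique solution $\bz=(z_Q,z_{RD},z_{RC})$ on $[0,\infty)$, and this solution is the fluid limit of the model. Moreover, for each $T>0$ there is a constant $C$, depending only on $T$, $\bz(0)$ and the model parameters, such that for all $n\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:bound}
\p\Bigl(\sup_{t\le T}\bigl|\Zn(t)-\bz(t)\bigr|>\epsilon\Bigr)
\le\E\min\Bigl\{1,\ \frac{C}{\epsilon^2}\Bigl(\bigl|\Zn(0)-\bz(0)\bigr|^2+\frac1n\Bigr)\Bigr\}.
\end{equation}
\end{theorem}

The proof is in Appendix A.3. As in the original theorem, there is no condition on the load or on the moments of the initial state.

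\subsection{Fluid limit for multiple intervals}
\citet{ding2013} also let the arrival rate and the staffing level change during the day. Fix $0=t_0<t_1<\dots<t_M$. Suppose that on $[t_{i-1},t_i)$ the rates of $\Zn$ are $nr_k$, with $(\lambda,s)$ replaced by $(\lambda_i,s_i)$. Define $\bz$ on successive intervals $[t_{i-1},t_i]$ by solving \eqref{eq:q}--\eqref{eq:rc} with these parameters, starting from $\bz(t_{i-1})$ at time $t_{i-1}$.

\begin{corollary}
In this model, if $\Zn(0)$ converges in distribution to a deterministic vector $\bz(0)$, then $\sup_{t\le t_M}|\Zn(t)-\bz(t)|\to0$ in probability.
\end{corollary}
\begin{proof}
If $\Zn(t_{i-1})\to\bz(t_{i-1})$ in probability, then the Markov property and \eqref{eq:bound} give uniform convergence in probability on $[t_{i-1},t_i]$. In particular $\Zn(t_i)\to\bz(t_i)$ in probability, and the claim follows by induction on $i$.
\end{proof}

\section{Comparison with earlier proofs}\label{sec:comparison}
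Table~\ref{tab:comparison} lists what each method needs in order to prove the fluid limit. All of them also use the unique solvability of a Lipschitz differential equation.

\begin{table}[ht]
\centering
\small
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{28mm}YY@{}}
\toprule
Proof & Probabilistic tools & Steps\\
\midrule
\citet{ding2013} & Poisson representation, functional law of large numbers, compactness criterion in $D$, random time change theorem & Compact containment, oscillation control, convergence of the noise, identification of limits\\
\addlinespace
\citet{ethier1986} & Poisson representation, functional law of large numbers & Reduction to bounded rates, uniform bound on the noise, Gronwall's lemma\\
\addlinespace
\citet{darling2008} & Martingales of a chain and their second moments, Doob's inequality & Stopping, uniform bound on the noise, Gronwall's lemma, removal of the stopping\\
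\addlinespace
This paper & Conditioning on the first jump & Induction on the jumps, Inequality \eqref{eq:key}\\
\bottomrule
\end{tabularx}
\caption{Ingredients of four proofs of the fluid limit.}
\label{tab:comparison}
\end{table}

The first three proofs split each path into a drift term and a noise term. They must justify this representation, bound the noise uniformly in time, and transfer the bound back to the path. Since the size of the noise depends on the state, they must also confine the state to a bounded set. Those arguments are brief only once the tools in the middle column have been established.

The present proof never introduces a noise process. The rates grow at most linearly while $g$ grows quadratically, so the inequality $\A g\le cg$ holds in every state and no confinement is needed. The induction involves only probabilities, so there is no integrability to check. Of Gronwall's lemma, only the integrating factor remains. For a reader who takes standard martingale theory for granted, Lemma~\ref{lem:exit} is already known, and the only estimate in the proof is \eqref{eq:key}.

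The earlier tools do yield conclusions beyond Theorem~\ref{thm:main}, such as almost sure convergence under a suitable coupling and exponential error bounds. We do not claim these. For initial errors of order $n^{-1/2}$, the bound \eqref{eq:bound} is of order $1/n$, as is the $L^2$ estimate of \citet{darling2008}.

\section{Conclusion}
We have proved the fluid limit theorem of \citet{ding2013} under its original assumptions, by expanding a square and conditioning on the first jump. The proof uses three properties of the model: there are finitely many types of jump, their rates have the form $nr_k$ with $r_k$ globally Lipschitz, and the chain does not explode. It therefore applies without change to models with further orbits or customer classes, as long as these properties hold.

\section*{Appendices}
\subsection*{Appendix A.1: Notations}
The formulas in Table~\ref{tab:rates} define globally Lipschitz functions $r_k$ on all of $\R^3$. Hence
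\[
\bH(\bx):=\sum_{k=1}^7r_k(\bx)\,\bv_k
\qquad\text{and}\qquad
a(\bx):=\sum_{k=1}^7r_k(\bx)\,|\bv_k|^2
\]
are globally Lipschitz as well. In this notation, Equations \eqref{eq:q}--\eqref{eq:rc} read
\begin{equation}\label{eq:ode}
\bz(t)=\bz(0)+\int_0^t\bH(\bz(u))\,du .
\end{equation}
The Picard--Lindel\"of theorem states that, for a globally Lipschitz $\bH$ and any $\bz(0)$, Equation \eqref{eq:ode} has exactly one solution on $[0,\infty)$. This solution is continuously differentiable, with $\bz'=\bH(\bz)$.

\subsection*{Appendix A.2: Proof of Lemma~\ref{lem:exit}}
\begin{proof}
Start the chain from $\bx$ at time $t\le T$. Let $h_m(t,\bx)$ be the probability that $V(u,\Zn(u))\ge1$ at some time $u\in[t,T]$ by which the chain has made fewer than $m$ jumps. As the chain does not explode, $h_m(0,\bx)$ increases to the probability in the lemma. It thus suffices to show that $h_m\le V$ for all $m$. This is true for $h_0=0$.

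Assume that $h_m\le V$ and fix $(t,\bx)$. Let $R:=\sum_k nr_k(\bx)$ be the total jump rate at $\bx$. Let $\tau$ be the first $u\in[t,T]$ with $V(u,\bx)\ge1$, or $\tau:=T$ if there is none. Note that $\tau$ is deterministic. We condition on the first jump.
\begin{itemize}
\item Suppose there is no jump in $(t,\tau]$. Then level $1$ can be reached by time $T$ only if $V(\tau,\bx)\ge1$. Since $V\ge0$, the conditional probability is at most $V(\tau,\bx)$.
\item Suppose the first jump is of type $k$ and occurs at $u\in(t,\tau]$. Then level $1$ was not reached before $u$, so the conditional probability is $h_m(u,\bx+\bv_k/n)\le V(u,\bx+\bv_k/n)$.
\end{itemize}
Combining the two cases and then using $\A V\le0$, we obtain
\begin{align*}
h_{m+1}(t,\bx)
&\le e^{-R(\tau-t)}V(\tau,\bx)+\int_t^\tau e^{-R(u-t)}\sum_k nr_k(\bx)\,V(u,\bx+\bv_k/n)\,du\\
&\le e^{-R(\tau-t)}V(\tau,\bx)+\int_t^\tau e^{-R(u-t)}\bigl(RV(u,\bx)-\partial_uV(u,\bx)\bigr)\,du
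\;=\;V(t,\bx),
\end{align*}
because the last integrand is the derivative of $-e^{-R(u-t)}V(u,\bx)$.
\end{proof}

\subsection*{Appendix A.3: Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\bz$ be the unique solution of \eqref{eq:ode} and fix $T>0$. Choose $K$ at least as large as the Lipschitz constants of $\bH$ and $a$, and at least as large as $\max_{t\le T}a(\bz(t))$. For $t\le T$ and $\bx\in S_n$, write
\[
\by:=\bx-\bz(t),\qquad g(t,\bx):=|\by|^2+\frac1n .
\]
We have $\partial_tg=-2\,\by\cdot\bH(\bz(t))$ and $n\bigl(|\by+\bv_k/n|^2-|\by|^2\bigr)=2\,\by\cdot\bv_k+|\bv_k|^2/n$. Substituting in \eqref{eq:generator} gives
\begin{equation}\label{eq:key}
\A g=2\,\by\cdot\bigl(\bH(\bx)-\bH(\bz(t))\bigr)+\frac{a(\bx)}{n}
\;\le\;2K|\by|^2+\frac{K+K|\by|}{n}\;\le\;3Kg .
\end{equation}
The last step uses $|\by|/n\le\max\{|\by|^2,1/n\}\le g$.

By \eqref{eq:key}, the nonnegative function
\[
V(t,\bx):=\epsilon^{-2}e^{3K(T-t)}g(t,\bx)
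\]
satisfies $\A V\le0$. Also, $V(t,\bx)\ge1$ whenever $|\bx-\bz(t)|>\epsilon$. Given $\Zn(0)=\bx$, Lemma~\ref{lem:exit} therefore bounds the probability in \eqref{eq:bound} by $\min\{1,V(0,\bx)\}$. Averaging over $\bx$ proves \eqref{eq:bound} with $C=e^{3KT}$.

Since $\bz(0)$ is deterministic, $\Zn(0)\to\bz(0)$ in probability. The random variable on the right of \eqref{eq:bound} is thus bounded by $1$ and tends to $0$ in probability, so its expectation tends to $0$. Hence $\Zn\to\bz$ in probability, uniformly on every interval $[0,T]$. Locally uniform convergence implies $J_1$ convergence, so $\Zn\to\bz$ in probability, and therefore in distribution, in $D([0,\infty),\R^3)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armbruster(2016)]{armbruster2016}
B.~Armbruster.
A simple and general proof for the convergence of Markov processes to their mean-field limits.
arXiv:1602.05224, 2016.

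\bibitem[Averboukh(2017)]{averboukh2017}
Y.~Averboukh.
Extremal shift rule for continuous-time zero-sum Markov games.
\emph{Dynamic Games and Applications}, 7:1--20, 2017.

\bibitem[Darling and Norris(2008)]{darling2008}
R.~W.~R. Darling and J.~R. Norris.
Differential equation approximations for Markov chains.
\emph{Probability Surveys}, 5:37--79, 2008.

\bibitem[Ding et~al.(2013)]{ding2013}
S.~Ding, M.~Remerova, R.~D. van der Mei, and B.~Zwart.
Fluid approximation of a call center model with redials and reconnects.
arXiv:1311.6248, 2013. Journal version: \emph{Performance Evaluation}, 92:24--39, 2015. Theorem numbers refer to the arXiv version.

\bibitem[Ethier and Kurtz(1986)]{ethier1986}
S.~N. Ethier and T.~G. Kurtz.
\emph{Markov Processes: Characterization and Convergence}.
Wiley, 1986.

\bibitem[Kara and Martins(2023)]{kara2023}
S.~Kara and N.~C. Martins.
Differential equation approximations for population games using elementary probability.
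arXiv:2312.07598, 2023.

\bibitem[Kurtz(1970)]{kurtz1970}
T.~G. Kurtz.
Solutions of ordinary differential equations as limits of pure jump Markov processes.
\emph{Journal of Applied Probability}, 7:49--58, 1970.

\bibitem[Kushner(1967)]{kushner1967}
H.~J. Kushner.
\emph{Stochastic Stability and Control}.
Academic Press, 1967.

\bibitem[Mandelbaum et~al.(1998)]{mandelbaum1998}
A.~Mandelbaum, W.~A. Massey, and M.~I. Reiman.
Strong approximations for Markovian service networks.
\emph{Queueing Systems}, 30:149--201, 1998.

\bibitem[Norris(1997)]{norris1997}
J.~R. Norris.
\emph{Markov Chains}.
Cambridge University Press, 1997.

\bibitem[Steinhardt and Tedrake(2011)]{steinhardt2011}
J.~Steinhardt and R.~Tedrake.
Finite-time regional verification of stochastic nonlinear systems.
In \emph{Robotics: Science and Systems VII}, 2011.

\end{thebibliography}

\end{document}
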